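\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Compound TCP with Random Early Detection (RED): a short proof of the stability and Hopf bifurcation criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A queue policy can regulate queueing delay only if the feedback loop that it forms with TCP is stable. Manjunath and Raina analysed this loop in a third-order delayed fluid model of Compound TCP with Random Early Detection (RED). Under two inequalities on the parameters, they showed that the equilibrium is locally stable exactly when a gain $\kappa$ is below a critical value, at which a Hopf bifurcation occurs. We give a short proof of this result under weaker inequalities. For the default protocol parameters, ours hold whenever the equilibrium drop probability is below $0.8$ and the slope of the RED drop profile is at most $0.5$.

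The proof differentiates two functions. The first is the logarithm of the loop transfer function, which locates the unstable characteristic roots directly. The second shows that the loop gain crosses unity only once. The Nyquist criterion, the Routh criterion and continuation of roots from the delay-free system are not needed. We also determine when the critical value is positive; when it is not, the system is unstable for every $\kappa$. The same argument covers RED without queue averaging and a threshold-based policy. In the parameter range above, it further shows that stability with averaging implies stability without it.
\end{abstract}

\section{Introduction}

Router buffers that stay full add delay to every packet that passes through them~\cite{gettys}. Random Early Detection (RED)~\cite{floyd} counters this by dropping packets with a probability that grows with a moving average of the queue size. The senders learn of these drops one round-trip time (RTT) later, so TCP and RED form a delayed feedback loop, which may oscillate. Fluid models of this loop were studied for TCP Reno in~\cite{misra,hollot,low}.

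Manjunath and Raina~\cite{MR} carried out such a study for Compound TCP~\cite{tan}. They multiply the vector field of a third-order model by a parameter $\kappa>0$. Their main result, in~\cite[Section III]{MR}, is that the equilibrium is locally stable if and only if $\kappa<\kappa_c$, and that a pair of characteristic roots crosses the imaginary axis transversally at $\kappa_c$. The argument starts from the delay-free system, forms a polynomial of degree six for the crossing frequency, and estimates the real part of a quotient of two exponential polynomials. The estimate uses two inequalities on the parameters. A sufficient condition for stability is obtained separately from the Nyquist criterion.

The general theory follows a similar route. Cooke and van den Driessche~\cite{cooke} showed that the direction of a crossing is given by the slope of the loop gain, and Ruan and Wei~\cite{ruan} treated the cubic case in detail. To obtain a stability criterion in this way, one applies the Routh test at zero delay, classifies the positive zeros of an auxiliary cubic, computes the crossing directions, and uses Rouch\'e's theorem to follow the roots as the delay grows.

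The work closest to our argument is that of Braverman, Hasik, Ivanov and Trofimchuk~\cite[Lemma 3]{braverman}; see also Enciso~\cite{enciso}. They study $P(s)+Ke^{-\tau s}=0$ for a polynomial $P$ with negative real zeros. They follow the roots as $K$ increases, using the positivity of $\re(\tau+P'/P)$. We use the same positivity, along the curves of constant phase familiar from the root-locus method. The resulting test is a form of the revised Bode criterion~\cite{hahn}, and we claim no novelty for these ideas. Results for real zeros do not apply to RED as they stand. At the default parameters $P$ has non-real zeros, and the loop gain need not be monotone in the frequency.

We address three questions:
\begin{enumerate}
\item[(i)] can the unstable roots be located directly, at a fixed value of $\kappa$?
\item[(ii)] can one inequality give both the uniqueness of the crossing frequency and transversality?
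\item[(iii)] does the same proof apply to the other queue policies in~\cite{MR}?
\end{enumerate}
We first recall the model and state an assumption that is weaker than the inequalities used in~\cite{MR} (Section~\ref{sec:models}). Under this assumption we prove the main result (Section~\ref{sec:red}, Theorem~\ref{thm:main}). We then apply the proof to RED without averaging (Section~\ref{sec:noavg}) and to the threshold-based policy (Section~\ref{sec:threshold}). Section~\ref{sec:conclusions} concludes. The simulations and the normal-form computation in~\cite{MR} are not revisited.

\section{Models}
\label{sec:models}

\subsection{Compound TCP and RED}

Let $w$ be the average window size, $q$ the queue size and $p$ the drop probability. Compound TCP has the increase and decrease functions $i(w)=\alpha w^{k-1}$ and $d(w)=\beta w$, with $\alpha,\beta>0$ and $0\le k<2$. RED has an averaging weight $\gamma>0$, thresholds $\underline b<\overline b$, and a drop profile of slope $\rho=\overline p/(\overline b-\underline b)>0$. With per-flow capacity $\tilde C$ and RTT $\tau$, the model~\cite[(19)]{MR} is
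\begin{align}
\dot w(t)&=\kappa\Big(i\big(w(t)\big)\big(1-p(t-\tau)\big)-d\big(w(t)\big)p(t-\tau)\Big)\frac{w(t-\tau)}{\tau},\notag\\
\dot q(t)&=\kappa\Big(\big(1-p(t)\big)\frac{w(t)}{\tau}-\tilde C\Big),\label{eq:model}\\
\dot p(t)&=-\kappa\gamma\tilde C\big(p(t)+\rho\underline b-\rho q(t)\big).\notag
\end{align}
The network itself corresponds to $\kappa=1$. The default values are $\alpha=1/8$, $\beta=1/2$, $k=3/4$, $\gamma=10^{-4}$ and $\rho=2\times10^{-4}$.

An equilibrium with $w^*>0$ satisfies
\begin{equation}
\frac{p^*}{1-p^*}=\frac{\alpha}{\beta}(w^*)^{k-2},\qquad w^*(1-p^*)=\tilde C\tau,\qquad q^*=\underline b+\frac{p^*}{\rho}.\label{eq:equilibrium}
\end{equation}
By the first relation, $p^*$ decreases with $w^*$, and so $w^*(1-p^*)$ increases from $0$ to $\infty$ with positive derivative. The equilibrium is therefore unique and analytic in the parameters. It does not depend on $\kappa$ or $\gamma$.

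\subsection{Assumption on the parameters}

Define the positive numbers
\begin{equation}
c=\beta w^*,\qquad a=(2-k)p^*c,\qquad r=\rho w^*,\qquad \varepsilon=\frac{1}{\gamma\tilde C\tau}.\label{eq:constants}
\end{equation}
Our assumption is
\begin{equation}
a<c\qquad\text{and}\qquad 2\varepsilon r\le 1+\varepsilon^2c^2.\tag{A}\label{eq:A}
\end{equation}
The first part says that $(2-k)p^*<1$. With $g=\gamma(1-p^*)$, the second says that $2g\rho\le g^2+\beta^2$. This is true if $\rho\le\beta$, and also if $2\gamma\rho\le\beta^2$.

The proof in~\cite{MR} uses
\begin{equation}
(2-k)p^*<1\qquad\text{and}\qquad 2\gamma\rho<(2-k)^2\beta^2(p^*)^2.\label{eq:old}
\end{equation}
Together these give $2\gamma\rho<\beta^2$, so \eqref{eq:old} implies \eqref{eq:A}. The converse is false: $p^*\to0$ as $\tau\to\infty$, so \eqref{eq:old} always fails for large RTTs.

\subsection{Stability and bifurcation}

As in~\cite{MR}, \emph{locally stable} means that all characteristic roots have negative real parts. Two standard facts about smooth retarded equations~\cite{hale} translate statements about roots into statements about solutions.
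\begin{enumerate}
\item[(i)] A locally stable equilibrium is exponentially stable. A root with positive real part makes it unstable.
\item[(ii)] (Hopf) Suppose that, at some value of a parameter, the only roots on the imaginary axis are a simple non-zero pair. Suppose also that the real part of this pair has non-zero derivative in the parameter. Then non-constant periodic solutions bifurcate from the equilibrium at that value.
\end{enumerate}

\section{Compound TCP with RED policy}
\label{sec:red}

We now prove the main result. Let $u_1,u_2,u_3$ be the deviations of $w,q,p$ from equilibrium. By \eqref{eq:equilibrium} and \eqref{eq:constants}, the linearisation of \eqref{eq:model} is
\begin{equation}
\frac{\tau}{\kappa}\dot u_1=-au_1-\frac{cw^*}{1-p^*}u_3(t-\tau),\qquad
\frac{\tau}{\kappa}\dot u_2=(1-p^*)u_1-w^*u_3,\qquad
\frac{\varepsilon\tau}{\kappa}\dot u_3=\rho u_2-u_3.\label{eq:linear}
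\end{equation}
Writing the characteristic exponent as $\lambda=\kappa s/\tau$, we obtain the characteristic equation
\begin{equation}
P(s)e^{\kappa s}=-1,\qquad P(s)=\frac{(s+a)\,Q(s)}{rc},\qquad Q(s)=\varepsilon s^2+s+r.\label{eq:char}
\end{equation}
Each factor of $P$ has degree at most two and positive coefficients. Hence $P(0)>0$, and the zeros $z_l$ of $P$ have negative real parts. Everything in the next three subsections also holds for $\varepsilon=0$.

\subsection{Roots in the right half-plane}
\label{sec:roots}

On a neighbourhood of the half-plane $\re s\ge0$, define
\[
\Phi(s)=\kappa s+\log P(s),
\]
with $\Phi(0)$ real. In this half-plane, \eqref{eq:char} says that $\Phi(s)=jm\pi$ for an odd integer $m$, where $j^2=-1$. Moreover,
\begin{equation}
\re\Phi'(s)=\kappa+\sum_l\re\frac{1}{s-z_l}>\kappa.\label{eq:positive}
\end{equation}
In particular, every root with $\re s\ge0$ is simple.

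Fix an odd integer $m$. By \eqref{eq:positive}, $\im\Phi$ increases at a rate greater than $\kappa$ along each vertical line $\re s=\sigma\ge0$. So the line contains exactly one point $s_m(\sigma)$ at which $\im\Phi=m\pi$. This point is smooth in $\sigma$, by the implicit function theorem. Write
\[
\Phi\big(s_m(\sigma)\big)=h(\sigma)+jm\pi,
\]
with $h$ real. Differentiation gives $s_m'=h'/\Phi'$. Since $\re s_m'=1$, taking real parts gives
\[
h'=\frac{|\Phi'|^2}{\re\Phi'}\ge\re\Phi'>\kappa.
\]
Thus $h$ increases strictly to $+\infty$, and the sign of $h(0)$ decides whether it vanishes.

Let $\theta(\omega)=\im\log P(j\omega)$, an odd and strictly increasing function. Then $s_m(0)=j\omega_m$ and $h(0)=\log|P(j\omega_m)|$, where $\omega_m$ is the unique solution of
\begin{equation}
\kappa\omega_m+\theta(\omega_m)=m\pi.\label{eq:phase}
\end{equation}
We have proved the following, without using \eqref{eq:A}.

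\begin{lemma}
\label{lem:roots}
The roots of \eqref{eq:char} with $\re s\ge0$ are simple. There is exactly one for each odd $m$ with $|P(j\omega_m)|\le1$, and there are no others. This root is $j\omega_m$ if $|P(j\omega_m)|=1$, and it has positive real part if $|P(j\omega_m)|<1$.
\end{lemma}

\subsection{The cross-over frequency}

We next find where $|P(j\omega)|<1$, assuming \eqref{eq:A}. For $x=\omega^2>0$, put
\[
G(x)=r^2c^2\,\frac{|P(j\omega)|^2-1}{x}
=(x+a^2)(\varepsilon^2x+1-2\varepsilon r)+r^2-\frac{r^2(c^2-a^2)}{x}.
\]
Since $a<c$, $G$ runs from $-\infty$ at $x=0^+$ to $+\infty$. Its derivative is
\[
G'(x)=1-2\varepsilon r+2\varepsilon^2x+\varepsilon^2a^2+\frac{r^2}{x^2}(c^2-a^2).
\]
If $\varepsilon x\ge r$, then $2\varepsilon^2x\ge2\varepsilon r$, so $G'(x)>1$. If $\varepsilon x<r$, then $r^2/x^2>\varepsilon^2$, so $G'(x)>1-2\varepsilon r+\varepsilon^2c^2\ge0$. Hence $G$ has exactly one positive zero, say $\omega_g^2$ with $\omega_g>0$, and this zero is simple. Therefore
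\begin{equation}
\operatorname{sign}\big(|P(j\omega)|-1\big)=\operatorname{sign}\big(|\omega|-\omega_g\big),
\qquad
v:=\frac{\mathrm d}{\mathrm d\omega}\log|P(j\omega)|\bigg|_{\omega=\omega_g}>0.\label{eq:gain}
\end{equation}

\subsection{Local stability and Hopf bifurcation}
\label{sec:hopf}

Define
\begin{equation}
\kappa_c=\frac{\pi-\theta(\omega_g)}{\omega_g}.\label{eq:kc}
\end{equation}
The function $\kappa\omega+\theta(\omega)$ is odd and increasing. By \eqref{eq:phase} and \eqref{eq:gain}, $|P(j\omega_m)|-1$ therefore has the sign of
\begin{equation}
|m|\pi-\kappa\omega_g-\theta(\omega_g)=(|m|-1)\pi-(\kappa-\kappa_c)\,\omega_g.\label{eq:sign}
\end{equation}
Now apply Lemma~\ref{lem:roots}. If $\kappa<\kappa_c$, there is no root with $\re s\ge0$. If $\kappa=\kappa_c$, the only such roots are the simple pair $\pm j\omega_g$. If $\kappa>\kappa_c$, the indices $m=\pm1$ give roots with positive real parts.

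For transversality, differentiate $\Phi(s)=j\pi$ with respect to $\kappa$ to get $\mathrm ds/\mathrm d\kappa=-s/\Phi'(s)$. At $s=j\omega_g$ we have $v=\re(j\Phi')=-\im\Phi'$, and so
\begin{equation}
\re\frac{\mathrm d\lambda}{\mathrm d\kappa}\bigg|_{\kappa=\kappa_c}
=\frac{\kappa_c}{\tau}\re\frac{\mathrm ds}{\mathrm d\kappa}
=\frac{\kappa_c}{\tau}\,\frac{\omega_g v}{|\Phi'(j\omega_g)|^2}>0.\label{eq:transversal}
\end{equation}

It remains to decide when $\kappa_c>0$, that is, when $\theta(\omega_g)<\pi$. If $\varepsilon=0$, then $\theta<\pi$ everywhere. If $\varepsilon>0$, then $\theta$ increases from $0$ to $3\pi/2$ on $[0,\infty)$. It equals $\pi$ at the positive zero of $\im P(j\omega)$, namely at $\omega^2=(a+r)/\varepsilon$, where $rc\,|P(j\omega)|=a^2+(a+r)/\varepsilon$. By \eqref{eq:gain}, in both cases $\kappa_c>0$ if and only if
\begin{equation}
a+r>\varepsilon(rc-a^2).\label{eq:routh}
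\end{equation}
This completes the proof of the main result.

\begin{theorem}
\label{thm:main}
Assume \eqref{eq:A}, which holds in particular under \eqref{eq:old}. Let $\omega_g$ be the unique positive solution of $|P(j\omega)|=1$, and define $\kappa_c$ by \eqref{eq:kc}.
\begin{enumerate}
\item[(i)] The equilibrium of \eqref{eq:model} is locally stable if and only if $\kappa<\kappa_c$. It is unstable for every $\kappa>\kappa_c$.
\item[(ii)] $\kappa_c$ is positive if and only if \eqref{eq:routh} holds. In that case, at $\kappa=\kappa_c$ there is a simple pair of roots $\lambda=\pm j\kappa_c\omega_g/\tau$, all other roots have negative real parts, and $\re(\mathrm d\lambda/\mathrm d\kappa)>0$. The system thus loses stability through a Hopf bifurcation at $\kappa_c$.
\end{enumerate}
\end{theorem}

\subsection{Discussions}

We make three observations on the relation to~\cite{MR}.

\subsubsection{The sufficient condition}
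At $\kappa=1$, the first phase cross-over frequency of the loop is $\omega_1/\tau$. The Nyquist condition~\cite[(16)]{MR} at this frequency reads $|P(j\omega_1)|>1$. By \eqref{eq:sign} with $m=1$, this is equivalent to $\kappa_c>1$. Under \eqref{eq:A}, the condition is therefore necessary as well as sufficient. Without \eqref{eq:A}, Lemma~\ref{lem:roots} shows that local stability is equivalent to $|P(j\omega_m)|>1$ for all odd $m$.

\subsubsection{The delay-free system}
Inequality \eqref{eq:routh} is the Routh condition for the polynomial $P(s)+1$. Stability of this polynomial is taken for granted in~\cite{MR}, but it can fail. Take the default parameters and $\tilde C\tau=2048/129$. Then
\[
w^*=16,\qquad p^*=1/129,\qquad a=10/129,\qquad r=0.0032,\qquad c=8,\qquad\varepsilon>625.
\]
The inequalities \eqref{eq:old} hold, yet $a+r<0.1$ and $\varepsilon(rc-a^2)>12$. The equilibrium is therefore unstable for every $\kappa>0$. At these values the simplified condition~\cite[(18)]{MR} is satisfied, its left side having modulus below $10^{-4}$. That condition was derived by approximations, and it does not guarantee stability.

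\subsubsection{Variation of the network parameters}
The analytical proof in~\cite{MR} varies $\kappa$, and the stability boundaries in $\tau$, $\gamma$ and the thresholds are computed numerically. Theorem~\ref{thm:main} also gives bifurcation in these parameters. For this we use one further known fact~\cite[Section 3]{wu}. In the Hopf theorem, periodic solutions still bifurcate if the derivative condition is replaced by a change of sign of the real part at an isolated zero.

Set $\kappa=1$, measure time in units of $\tau$, and let $\mu$ be one of $\tau,\gamma,\underline b,\overline b$. Let $\mu$ range over an interval on which \eqref{eq:A} holds, with $\kappa_c>1$ at one end and $\kappa_c<1$ at the other. Since $G'>0$, the function $\kappa_c(\mu)$ is analytic. So $\kappa_c-1$ changes sign at an isolated zero $\mu_0$. Near $(1,\mu_0)$, the critical root $s(\kappa,\mu)$ satisfies $\re s(\kappa_c(\mu),\mu)=0$ and $\partial_\kappa\re s>0$. Hence $\re s(1,\mu)$ has the sign of $1-\kappa_c(\mu)$, and periodic solutions bifurcate at $\mu_0$. At a crossing,
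\begin{equation}
\partial_\mu\re s=-\kappa_c'(\mu)\,\partial_\kappa\re s,\label{eq:transfer}
\end{equation}
so the crossing is transversal exactly when $\kappa_c'(\mu_0)\ne0$.

For example, suppose that $\rho\le\beta$, and that at some RTT the network is locally stable with $(2-k)p^*<1$. Then \eqref{eq:A} holds at all larger RTTs. As $\tau\to\infty$, we have $r,c\to\infty$ and $a/c,\varepsilon\to0$, so $P(j\pi)\to0$. Eventually $\omega_g>\pi$, which gives $\kappa_c<1$. Periodic solutions therefore bifurcate at some larger RTT.

\section{Compound TCP with RED in the absence of averaging}
\label{sec:noavg}

Without averaging, the last equation of \eqref{eq:model} is replaced by $p=\rho(q-\underline b)$. This is the case $\varepsilon=0$ of \eqref{eq:linear}. Assumption \eqref{eq:A} reduces to $a<c$, and \eqref{eq:routh} holds automatically. So, if $(2-k)p^*<1$, Theorem~\ref{thm:main} applies with
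\[
\omega_g^2=\frac{\sqrt{(a^2-r^2)^2+4r^2c^2}-a^2-r^2}{2},\qquad
\kappa_c=\frac{1}{\omega_g}\bigg(\arctan\frac{a}{\omega_g}+\arctan\frac{r}{\omega_g}\bigg).
\]
This gives the stability criterion and the Hopf bifurcation studied in~\cite[Section IV]{MR}. If instead $a\ge c$, then $|P(j\omega)|>1$ for $\omega\ne0$, and Lemma~\ref{lem:roots} gives local stability for every $\kappa$.

\subsection{Impact of queue averaging}

The stability charts in~\cite{MR} suggest that averaging is harmful. The function $\Phi$ gives a proof. Assume \eqref{eq:A} and $\kappa_c>0$, and evaluate at $\kappa=\kappa_c$, $s=j\omega_g$. Differentiating $\Phi(s)=j\pi$ with respect to $\varepsilon$ gives
\[
\frac{\partial s}{\partial\varepsilon}=\frac{\omega_g^2}{Q\Phi'},\qquad
Q\Phi'=Q\Big(\kappa_c+\frac{1}{s+a}\Big)+2\varepsilon s+1.
\]
Put $\psi=\arctan(\omega_g/a)$ and $\phi=\kappa_c\omega_g+\psi$. By \eqref{eq:kc}, $\phi=\pi-\arg Q$. Since $\im Q=\omega_g$, we have $0<\phi<\pi$ and $Q=\omega_g(j-\cot\phi)$. Also $\omega_g/(s+a)=\sin\psi\cos\psi-j\sin^2\psi$. Hence
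\[
\re(Q\Phi')=1+\sin^2\psi-(\kappa_c\omega_g+\sin\psi\cos\psi)\cot\phi.
\]
This is positive, because $0<\kappa_c\omega_g+\sin\psi\cos\psi<\phi$ and $\phi\cot\phi<1$. So $\partial_\varepsilon\re s>0$, and the identity \eqref{eq:transfer}, with $\varepsilon$ in place of $\mu$, gives $\partial\kappa_c/\partial\varepsilon<0$. If $\rho\le\beta$, both \eqref{eq:A} and \eqref{eq:routh} persist as $\varepsilon$ decreases to $0$. We conclude the following.

\begin{corollary}
Suppose that $(2-k)p^*<1$ and $\rho\le\beta$. Wherever $\kappa_c$ is positive, it increases with $\gamma$ with positive derivative, and it is smaller than the critical value without averaging. In particular, a system that is locally stable remains so when $\gamma$ is increased or averaging is removed.
\end{corollary}

\section{A threshold-based queue policy}
\label{sec:threshold}

The threshold-based policy of~\cite[Section VI]{MR} is modelled by the first equation of \eqref{eq:model}, with $\kappa=1$ and $p=(w/(\tilde C\tau))^{q_{th}}$. At its equilibrium, put $a=(2-k)i(w^*)(1-p^*)$ and $\ell=q_{th}\,i(w^*)$. The linearisation is $\tau\dot u(t)=-au(t)-\ell u(t-\tau)$, so the characteristic equation is $P(s)e^{s}=-1$ with $P(s)=(s+a)/\ell$. The proof of Lemma~\ref{lem:roots} applies unchanged.

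If $\ell\le a$, the lemma gives local stability. If $\ell>a$, then \eqref{eq:gain} holds with $\omega_g=\sqrt{\ell^2-a^2}$, and $\theta(\omega_g)=\arccos(a/\ell)$. By \eqref{eq:sign}, the system is then locally stable if and only if
\[
\sqrt{\ell^2-a^2}<\arccos(-a/\ell).
\]
This is the classical condition of Hayes~\cite{hayes}, and it is the one used in~\cite{MR}. In particular, $\ell<\pi/2$ suffices.

\section{Conclusions}
\label{sec:conclusions}

The stability and Hopf bifurcation criterion for Compound TCP-RED follows from two inequalities, $\re\Phi'>\kappa$ and $G'>0$. The first assigns at most one unstable root to each phase cross-over frequency. The second, which holds under \eqref{eq:A}, determines which of these frequencies carry a root and gives transversality. The lower-order models are covered by the same proof.

\subsection{Avenues for future work}

We have not determined the direction of the bifurcation or the stability of the periodic solutions. Nor have we shown that $\kappa_c$ has non-zero derivative in the RTT or in the thresholds; for these parameters, our bifurcation statement rests on a change of sign. It would also be useful to know whether an analogue of \eqref{eq:positive} holds for flows with several different RTTs.

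\end{document}
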